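# Difference of High-Order Moreau Envelopes: Changing the Order Is a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the landscape of the difference of high-order Moreau envelopes (HOME-DC) depends on its order. For any two proper, lower semicontinuous, convex functions, we prove that the envelopes of all orders and parameters are the same function up to a homeomorphism of $\mathbb R^n$. For orders $p_1\le p_2$ with $p_2\ge2$, the homeomorphism has a locally Lipschitz inverse and is locally Hölder continuous with the optimal exponent
$$\min\Big\{\frac{p_1-1}{p_2-1},\ \frac1{1+p_2-p_1}\Big\}.$$
For finite-valued components, the original objective is obtained from HOME-DC by collapsing the lifted critical sets and nothing else. As a consequence, Toland duality is realized by a homeomorphism of $\mathbb R^n$ whenever the components and their conjugates are finite and the primal and dual stationary points correspond one-to-one.

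## 1 Introduction

We consider the difference-of-convex (DC) program
$$\min_{x\in\mathbb R^n}\ \varphi(x):=g(x)-h(x)$$
under the following hypothesis.

**Assumption 1.1 (Basic assumption).** The functions $g,h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous (lsc), and convex.

Hiriart-Urruty [4] proposed to smooth $\varphi$ by replacing each component with its Moreau envelope. Themelis, Hermans, and Patrinos [8] and Sun and Sun [7] built algorithms on this construction. Kabgani, Zamani, and Ahookhosh [5] extended it to every order $p>1$ and parameter $\gamma>0$ by introducing HOME-DC,
$$\varphi^p_\gamma:=g^p_\gamma-h^p_\gamma,\qquad \psi^p_\gamma(s):=\min_y\Big\{\psi(y)+\frac1{p\gamma}\|s-y\|^p\Big\}.$$

These works compare the envelope with $\varphi$ at special points. Let $q:=p/(p-1)$ and $J_q(\xi):=\|\xi\|^{q-2}\xi$, and let $\operatorname{Stat}(\varphi)$ be the set of $x$ with $\partial g(x)\cap\partial h(x)\ne\emptyset$. By [5, Section 3], the critical set of $\varphi^p_\gamma$ is the union of the *lifted critical sets*
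$$\mathcal L^p_\gamma(x):=\{x+\gamma^{q-1}J_q(\xi):\ \xi\in\partial g(x)\cap\partial h(x)\},\qquad x\in\operatorname{Stat}(\varphi).$$
Local minimizers are transferred back to $\varphi$ under additional hypotheses, such as smoothness of $h$ [7] or local surjectivity of a proximal map [5]. For smooth $h$ and $p=2$, the envelope is also a reparametrization of the forward–backward envelope [8, Lemma 6].

The closest global result we know concerns the Toland dual $h^*-g^*$ [9]. Zhang [11, Section 3.7] proved, in a Banach space setting, that the sublevel sets of a DC function and of its dual are homotopy equivalent and that their Morse critical points correspond. This bears on HOME-DC because, when $g^*$ and $h^*$ are finite, all the envelopes have the same Toland dual.

In the clustering experiments of [5], the orders $1.5$, $2$, and $3$ can lead to very different terminal values. This suggests the question studied here: *does the order change the landscape of HOME-DC, and if so, by how much?*

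### 1.1 Contribution

**(i) Independence of the order.** Any two envelopes of the pair $(g,h)$ differ by a homeomorphic change of variables (Theorem 4.1). No smoothness, growth, or domain condition is needed. In particular, the order has no effect on the topology of any level set or on the barriers between local minimizers.

**(ii) Optimal distortion.** We determine the best Hölder exponent of this change of variables whenever the larger order is at least $2$ (Theorem 4.2). The formula for $\mathcal L^p_\gamma$ suggests the exponent $(p_1-1)/(p_2-1)$. This is correct for $p_1\le2$, but for $2<p_1<p_2$ the optimal exponent is the smaller number $1/(1+p_2-p_1)$. When both orders are below $2$, we obtain Hölder bounds that we do not claim to be optimal.

**(iii) The objective and its dual.** For finite $g,h$, we show that $\varphi^p_\gamma=\varphi\circ T$, where $T$ collapses exactly the lifted critical sets (Theorem 5.1). For finite, supercoercive components whose primal and dual stationary points correspond one-to-one, this strengthens the levelwise homotopy equivalences of [11] to a single homeomorphism of $\mathbb R^n$ (Theorem 5.4).

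The proofs start from two classical ideas. One is Moser's path method [6]. The other is that the difference of two solutions of a Hamilton–Jacobi equation solves a linear transport equation; see the uniqueness proof in [3, Section 3.3.3]. The main work is to choose paths of regularizers whose flows can be controlled although the Hessian of $\|\cdot\|^p$ degenerates or blows up at the origin.

### 1.2 Organization

Section 2 collects notation and basic estimates. Section 3 constructs the flows. Section 4 proves the main theorem and its optimality. Section 5 treats the objective and its dual, and Section 6 concludes.

## 2 Preliminaries and Notation

We use standard convex analysis [1] and write $Q:=\frac12\|\cdot\|^2$. The letters $c,C$ denote positive constants that may change from line to line. For a map $F$, set
$$\operatorname{lip}F(s):=\limsup_{s'\to s}\frac{\|F(s')-F(s)\|}{\|s'-s\|}.$$
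If $\operatorname{lip}F\le L$ throughout an open convex set, then $F$ is $L$-Lipschitz there. For $q>1$, $\eta\ne\eta'$, and $m:=\max\{\|\eta\|,\|\eta'\|\}$, one has (see [10] and [5, Section 2])
$$\langle J_q\eta-J_q\eta',\eta-\eta'\rangle\ge c\,m^{q-2}\|\eta-\eta'\|^2,\qquad \|J_q\eta-J_q\eta'\|\le Cm^{q-2}\|\eta-\eta'\|.\tag{2.1}$$

### 2.1 Envelopes Defined by Kernels

A *kernel* is a function $N(\xi)=\int_0^{\|\xi\|}\lambda(r)\,dr$ whose *profile* $\lambda$ is an increasing homeomorphism of $[0,\infty)$. For a proper lsc convex function $\psi$, put
$$\psi_N(s):=\max_\xi\{\langle s,\xi\rangle-\psi^*(\xi)-N(\xi)\}=\min_y\{\psi(y)+N^*(s-y)\}.\tag{2.2}$$
This function is finite, convex, and $C^1$, and its gradient is the unique maximizer. Moreover, $(\psi_N)_{N'}=\psi_{N+N'}$ and
$$\eta=\nabla\psi_N(s)\iff\eta\in\partial\psi\big(s-\nabla N(\eta)\big).\tag{2.3}$$

Write $\varphi_N:=g_N-h_N$. Then $\varphi^p_\gamma=\varphi_H$ for the *power kernel* $H=\frac{\gamma^{q-1}}q\|\cdot\|^q$. Throughout, $H_i$ and $q_i$ denote the power kernel and conjugate exponent belonging to $(p_i,\gamma_i)$. Let
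$$Z:=\{(x,\xi):\ \xi\in\partial g(x)\cap\partial h(x)\}.$$
By (2.3), the critical points of $\varphi_N$ are the points $x+\nabla N(\xi)$ with $(x,\xi)\in Z$.

**Definition 2.1 (Natural equivalence).** An *equivalence* from $\varphi_N$ to $\varphi_{N'}$ is a homeomorphism $\Phi$ of $\mathbb R^n$ with $\varphi_{N'}\circ\Phi=\varphi_N$. It is *natural* if, for every $(x,\xi)\in Z$, it maps $x+\nabla N(\xi)$ to $x+\nabla N'(\xi)$ and, when $\xi\ne0$, is bi-Lipschitz near that point.

Inverses and compositions of natural equivalences are natural.

**Lemma 2.2 (Basic estimates).** Let $\psi$ be proper, lsc, and convex, and let $N,N'$ be kernels with profiles $\lambda\le\lambda'$. Put $\eta:=\nabla\psi_N(s)$ and $\eta':=\nabla\psi_{N'}(z)$.

**(a)** If $s=z$, then $\lambda(\|\eta\|)\le\lambda'(\|\eta'\|)$.

**(b)** If $N=N'$, then $\lambda(\|\eta\|)\le\lambda(2\|\eta'\|)+3\|s-z\|$.

**(c)** If $N=N'$, then $\langle\nabla N(\eta)-\nabla N(\eta'),\eta-\eta'\rangle\le\|\eta-\eta'\|\,\|s-z\|$. If in addition $N-H$ is convex for a power kernel $H$ and $\eta\neq\eta'$, then
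$$\|\eta-\eta'\|\le C\max\{\|\eta\|,\|\eta'\|\}^{2-q}\|s-z\|,\tag{2.4}$$
where $C$ depends only on $H$.

*Proof.* Put $a:=\nabla N(\eta)$ and $a':=\nabla N'(\eta')$, so that $\|a\|=\lambda(\|\eta\|)$ and $\|a'\|=\lambda'(\|\eta'\|)$. The Cauchy–Schwarz inequality, (2.3), and monotonicity of $\partial\psi$ give
$$(\|\eta\|-\|\eta'\|)(\|a\|-\|a'\|)\le\langle\eta-\eta',a-a'\rangle\le\|\eta-\eta'\|\,\|s-z\|.$$
If $\|a\|>\|a'\|$, then $\|\eta\|>\|\eta'\|$, so the left side is positive and $s\neq z$. This proves (a). In (b) we may assume $\|\eta\|>2\|\eta'\|$. Then $\|\eta-\eta'\|\le3(\|\eta\|-\|\eta'\|)$, so $\|a\|\le\|a'\|+3\|s-z\|$. Assertion (c) follows from the second displayed inequality and (2.1). ∎

**Lemma 2.3 (Averages over a segment).** If $\rho:=\max\{\|\eta\|,\|\eta'\|\}>0$ and $0\le\beta<1$, then
$$\int_0^1\|\tau\eta+(1-\tau)\eta'\|^{-\beta}d\tau\le\frac{2\rho^{-\beta}}{1-\beta}.$$

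*Proof.* The norm in the integrand is at least $\rho|\tau-\tau_0|$, where $\tau_0=\|\eta'\|/(\|\eta\|+\|\eta'\|)$. ∎

## 3 Transport of HOME-DC along a Path of Kernels

Let $N_{t_0}$ be a kernel and let $N_t=N_{t_0}+\int_{t_0}^tK_\sigma\,d\sigma$ for $t\ge t_0$. Here each $K_t$ is convex, radial, and $C^1$, with $K_t(0)=0$, and $\nabla K_t(\zeta)$ is continuous in $(t,\zeta)$. Abbreviate $g_t:=g_{N_t}$, $h_t:=h_{N_t}$, and $\varphi_t:=\varphi_{N_t}$. At a point $(t,s)$, define
$$\rho:=\max\{\|\nabla g_t\|,\|\nabla h_t\|\},\qquad \zeta_\tau:=\tau\nabla g_t+(1-\tau)\nabla h_t,\qquad b:=\int_0^1\nabla K_t(\zeta_\tau)\,d\tau.$$
A *trajectory* is a solution of $\dot s=b(t,s)$. The symbol $\operatorname{lip}b$ always refers to the variable $s$. Since $\zeta_\tau(t,\cdot)$ is monotone,
$$\langle\zeta_\tau(t,s),s-z\rangle\ge-\rho(t,z)\|s-z\|.\tag{3.1}$$

**Lemma 3.1 (Transport identity).** The maps $\nabla g_t(s)$, $\nabla h_t(s)$, and $b(t,s)$ are jointly continuous, and $\varphi_t(s)$ is jointly $C^1$. Along every trajectory, $\varphi_t(s(t))$ is constant. For $(x,\xi)\in Z$, the curve $x+\nabla N_t(\xi)$ is a trajectory.

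*Proof.* Since $N_t\ge N_{t_0}$, the maximizer in (2.2) is locally bounded in $(t,s)$. Being unique, it is continuous. Testing the maximizers at two nearby points against each other shows that $g_t(s)$ is $C^1$, with $\partial_tg_t=-K_t(\nabla g_t)$. The same holds for $h$. Hence
$$\partial_t\varphi_t=K_t(\nabla h_t)-K_t(\nabla g_t)=-\langle b,\nabla\varphi_t\rangle.$$
On the curve $x+\nabla N_t(\xi)$, both gradients equal $\xi$. There $b=\nabla K_t(\xi)$, which is the velocity of the curve. ∎

**Lemma 3.2 (The quadratic flow).** Let $N_t=N_0+tQ$ for $t>0$, where $N_0$ is a kernel or zero. Then $b=\frac12(\nabla g_t+\nabla h_t)$ is monotone and $1/t$-Lipschitz in $s$. Moreover:

**(a)** The distance $d(t)$ between two trajectories is nondecreasing, and $d(t)/t$ is nonincreasing.

**(b)** Along each trajectory, $t\rho(t,s(t))$ is nondecreasing.

*Proof.* Both gradients are monotone, and they are $1/t$-Lipschitz by Lemma 2.2(c). Thus $0\le\frac{d}{dt}d^2\le 2d^2/t$, which gives (a).

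For (b), put $\eta(t):=\nabla g_t(s(t))$. By (2.3), $\eta(t')=\nabla g_t\big(s(t')-(t'-t)\eta(t')\big)$, so
$$\|\eta(t')-\eta(t)\|\le t^{-1}\|s(t')-s(t)-(t'-t)\eta(t')\|.$$
Therefore $\eta$ is locally Lipschitz, and $\|\dot\eta\|\le\|b-\eta\|/t\le\rho/t$ almost everywhere. The same holds for $h$, whence $\dot\rho\ge-\rho/t$. ∎

### 3.1 Adding a Kernel of Lower or Equal Order

We will compare both $\varphi_{H_1}$ and $\varphi_{H_2}$ with $\varphi_{H_1+H_2}$. Starting from the higher order costs no regularity.

**Proposition 3.3 (A bi-Lipschitz step).** If $p_1\le p_2$ and $p_2\ge2$, there is a locally bi-Lipschitz natural equivalence from $\varphi_{H_2}$ to $\varphi_{H_1+H_2}$.

*Proof.* Take $N_t=H_2+tH_1$ for $t\in[0,1]$, and note that $q_2\le\min\{q_1,2\}$. Given $s,s'$, let $\bar\rho:=\max\{\rho(t,s),\rho(t,s')\}$. If $\bar\rho=0$, then $b$ vanishes at both points. Otherwise, (2.4) gives
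$$\|\zeta_\tau(t,s)-\zeta_\tau(t,s')\|\le C\bar\rho^{\,2-q_2}\|s-s'\|.$$
We also have
$$\int_0^1\max\{\|\zeta_\tau(t,s)\|,\|\zeta_\tau(t,s')\|\}^{q_1-2}d\tau\le C\bar\rho^{\,q_1-2}.$$
This is immediate for $q_1\ge2$ and follows from Lemma 2.3 for $q_1<2$. By (2.1),
$$\|b(t,s)-b(t,s')\|\le C\bar\rho^{\,q_1-q_2}\|s-s'\|.$$
Thus $b$ is locally Lipschitz in $s$, uniformly in $t$.

It remains to exclude blow-up. Lemma 2.2(b) with $z=0$ gives $t\rho^{q_1-1}\le C(1+\|s\|)$. Hence $\|b\|\le C(1+\|s\|)/t$, and no trajectory escapes at a positive time. Let $\rho_0:=\max_t\rho(t,0)$ and $\beta:=\max\{q_1-2,0\}/(q_1-1)<1$. By (3.1), for $\zeta_\tau\ne0$,
$$\langle J_{q_1}\zeta_\tau,s\rangle\ge-\|\zeta_\tau\|^{q_1-2}\min\{\|\zeta_\tau\|,\rho_0\}\,\|s\|\ge-Ct^{-\beta}(1+\|s\|^2).$$
Therefore $\frac d{dt}\log(1+\|s(t)\|^2)\ge-Ct^{-\beta}$, and trajectories remain bounded as $t\downarrow0$.

The flow from time $0$ to time $1$ is consequently a locally bi-Lipschitz homeomorphism. It is a natural equivalence by Lemma 3.1. ∎

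### 3.2 Adding a Kernel of Higher Order

**Proposition 3.4 (Raising the order to two).** If $p_1<2=p_2$, there is a natural equivalence $\Phi$ from $\varphi_{H_1}$ to $\varphi_{H_1+H_2}$ such that
$$\|s-s'\|\le\|\Phi(s)-\Phi(s')\|\le C\big(\|s-s'\|+\|s-s'\|^{p_1-1}\big).$$

*Proof.* Take $N_t=H_1+tQ$ for $t\in[0,\gamma_2]$, and put $\nu:=p_1-1$. The maximum in (2.4) is at least $\|\eta-\eta'\|/2$, and $q_1>2$. Hence $b(t,\cdot)$ is globally $\nu$-Hölder, with a constant $L$ independent of $t$. By Peano's theorem and sublinear growth, every point of $[0,\gamma_2]\times\mathbb R^n$ lies on a trajectory defined on all of $[0,\gamma_2]$.

Let $d(t)$ be the distance between two trajectories, and put $D:=d(\gamma_2)$. Lemma 3.2(a) gives $d(0)\le d(t)\le D$ and $d(t)\ge tD/\gamma_2$. Since $d$ is nondecreasing, we also have $d(t)\le d(0)+Lt\,d(t)^\nu$.

Suppose $D>0$, and choose $t=c\min\{1,D^{(1-\nu)/\nu}\}$ with $c$ small. Then
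$$Lt\,d(t)^{\nu-1}\le L\gamma_2^{1-\nu}t^\nu D^{\nu-1}\le\tfrac12,$$
so $d(0)\ge d(t)/2\ge c'\min\{D,D^{1/\nu}\}$.

A trajectory is therefore determined by either of its endpoints, and $\Phi:s(0)\mapsto s(\gamma_2)$ is a bijection with the stated bounds. Lemma 3.1 shows that $\Phi$ is an equivalence with the required values at critical points. If $(x,\xi)\in Z$ and $\xi\ne0$, both gradients stay away from zero in a tube around $x+\nabla N_t(\xi)$. By (2.4), $b$ is Lipschitz in $s$ in that tube, so $\Phi$ is Lipschitz near $x+\nabla H_1(\xi)$. ∎

To go beyond order two, we write $H_2$ as an integral of Huber functions with shrinking radii. Each trajectory follows the quadratic flow until one of its gradients reaches the radius. We show that it undergoes only bounded distortion afterwards.

**Proposition 3.5 (Raising the order beyond two).** If $2\le p_1<p_2$, there is a natural equivalence $\Phi$ from $\varphi_{H_1}$ to $\varphi_{H_1+H_2}$ such that
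$$C^{-1}\|s-s'\|\le\|\Phi(s)-\Phi(s')\|\le C\big(\|s-s'\|+\|s-s'\|^{1/(1+p_2-p_1)}\big).$$
The constant depends only on $p_1,p_2,\gamma_1,\gamma_2$.

*Proof.* **Step 1: the path.** Put $\alpha:=1/(2-q_2)$, so that $\alpha-1=1/(p_2-2)>0$. Let $r_t:=\kappa t^{-\alpha}$, where $\kappa^{2-q_2}=(q_2-1)\gamma_2^{q_2-1}$. Let $\nabla K_t=P_t$ be the projection onto the closed ball of radius $r_t$ about the origin, with $P_0$ the identity. Set
$$M_t:=\int_0^tK_\sigma\,d\sigma,\qquad N_t:=H_1+M_t.$$
For $t>0$, $M_t$ is a kernel with the concave profile $\lambda_t(\rho)=\int_0^t\min\{\rho,r_\sigma\}\,d\sigma$. Integration gives $\lambda_\infty(\rho)=(\gamma_2\rho)^{q_2-1}$, that is, $M_\infty=H_2$. Writing $\theta:=\rho/r_t$, we have
$$t\min\{\rho,r_t\}\le\lambda_t(\rho)\le\lambda_\infty(\rho)=\frac{t\,r_t\,\theta^{q_2-1}}{q_2-1}.\tag{3.2}$$

By (2.4) for $H_1$, the field $b$ is locally Lipschitz in $s$, uniformly on bounded time intervals. Also $\|b\|\le r_t$. Since $P_t$ multiplies each vector by a number in $(0,1]$, (3.1) implies
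$$\langle b(t,s),s-z\rangle\ge-\min\{\rho(t,z),r_t\}\,\|s-z\|.\tag{3.3}$$
These bounds exclude blow-up in both time directions. The flow maps $\Phi_t$ from time $0$ to time $t$ are therefore homeomorphisms. They converge uniformly to a map $\Phi$, with
$$\|\Phi-\Phi_t\|_\infty\le\int_t^\infty r_\sigma\,d\sigma=Ct^{-1/(p_2-2)}.\tag{3.4}$$
By (2.2), $\varphi_t\to\varphi_{H_1+H_2}$ locally uniformly. Lemma 3.1 then gives $\varphi_{H_1+H_2}\circ\Phi=\varphi_{H_1}$, together with the required values at critical points.

**Step 2: a pointwise bound.** On the ball of radius $R$, $P_\sigma$ is the identity as long as $r_\sigma\ge R$. Thus $M_t$ is strongly convex there with modulus $t\min\{1,(R/r_t)^{q_2-2}\}$. By Lemma 2.2(c),
$$\operatorname{lip}\nabla g_t,\ \operatorname{lip}\nabla h_t\le t^{-1}\max\{1,\theta^{2-q_2}\}.$$
With $\beta:=(3-q_2)/2<1$, we have $\operatorname{lip}P_t(\zeta)\le\min\{1,r_t/\|\zeta\|\}\le(r_t/\|\zeta\|)^\beta$. For $\theta\ge1$, Fatou's lemma and Lemma 2.3 yield
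$$\operatorname{lip}b\le Ct^{-1}\theta^{2-q_2-\beta}=Ct^{-1}\theta^{(1-q_2)/2}.\tag{3.5}$$
For $\theta<1$ we have $\operatorname{lip}b\le1/t$, so (3.5) holds whenever $\theta>0$.

**Step 3: after the radius is reached.** Fix a trajectory $s(\cdot)$. Along it, $\theta\to0$ as $t\downarrow0$. Let $t_*\in(0,\infty]$ be the first time at which $\theta=1$. In this step assume $t_*<\infty$, fix $t\ge t_*$, and put $z:=s(t)$ and $\ell:=\lambda_t(\rho(t,z))$.

Apply Lemma 2.2(a) to $g_{H_1}$ and $h_{H_1}$ with the kernels $M_\sigma$ and $M_t$. This gives $\lambda_\sigma(\rho(\sigma,z))\le\ell$ for $0<\sigma\le t$. By (3.2) and (3.3), $\frac d{d\sigma}\|s(\sigma)-z\|\ge-\ell/\sigma$ almost everywhere. Hence
$$\|s(t_*)-z\|\le\ell\log(t/t_*).$$
Lemma 2.2(b) and concavity of $\lambda_{t_*}$ now give
$$t_*r_{t_*}=\lambda_{t_*}\big(\rho(t_*,s(t_*))\big)\le\big(2+3\log(t/t_*)\big)\,\ell.$$
With $y:=t/t_*$, the upper bound in (3.2) turns this into $\theta(t)^{1-q_2}\le C(1+\log y)\,y^{1-\alpha}$. By (3.5),
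$$\int_{t_*}^\infty\operatorname{lip}b(t,s(t))\,dt\le C\int_1^\infty(1+\log y)^{1/2}y^{(1-\alpha)/2}\frac{dy}y\le C.\tag{3.6}$$

**Step 4: before the radius is reached.** On the ball of radius $r_t$ we have $M_t=tQ$. By (2.3), on the open set $\{\theta<1\}$ the gradients and the field agree with those of the path $H_1+tQ$. Lemma 3.2 therefore applies to $s(\cdot)$ on $(0,t_*)$.

Let $\bar t\le t_*$ be finite and put $D:=\bar t\,r_{\bar t}$. Lemma 3.2(b) gives $\rho(\sigma,s(\sigma))\le D/\sigma$ for $\sigma<\bar t$. Together with (2.4), this yields
$$\operatorname{lip}b(\sigma,s(\sigma))\le\min\{1/\sigma,\ C(D/\sigma)^{2-q_1}\}.$$
Use the second bound for $\sigma\le D^{2-p_1}$ and the first for larger $\sigma$. Since $(2-p_1)(q_1-1)=q_1-2$, we obtain
$$\int_0^{\bar t}\operatorname{lip}b\,d\sigma\le C+\log\big(1+\bar tD^{p_1-2}\big)\le C+\log(1+\bar t^{\,\mu}),\qquad\mu:=\frac{p_2-p_1}{p_2-2}.\tag{3.7}$$

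**Step 5: conclusion.** For $s'\ne s$, put $\Delta_\sigma:=\Phi_\sigma(s')-\Phi_\sigma(s)$. Then
$$\log\frac{\|\Delta_t\|}{\|\Delta_0\|}=\int_0^t\frac{\langle b(\sigma,\Phi_\sigma(s'))-b(\sigma,\Phi_\sigma(s)),\Delta_\sigma\rangle}{\|\Delta_\sigma\|^2}\,d\sigma.$$
As $s'\to s$, the integrand stays uniformly bounded, and its upper limit is at most $\operatorname{lip}b$. Its lower limit is nonnegative before $t_*$, by monotonicity, and is at least $-\operatorname{lip}b$ afterwards. Fatou's lemma, (3.6), and (3.7) give
$$\operatorname{lip}\Phi_t(s)\le C\big(1+\min\{t,t_*\}^\mu\big),\qquad\operatorname{lip}\Phi_t^{-1}\le C.\tag{3.8}$$

The second estimate gives the lower bound in the statement. Thus $\Phi$ is injective with closed range, and it is a homeomorphism by invariance of domain. With $d:=\|s-s'\|$, the first estimate and (3.4) give
$$\|\Phi(s)-\Phi(s')\|\le C(1+t^\mu)\,d+Ct^{-1/(p_2-2)}.$$
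The choice $t=d^{-(p_2-2)/(1+p_2-p_1)}$ proves the upper bound.

Finally, let $(x,\xi)\in Z$ with $\xi\ne0$. Along $x+\nabla N_t(\xi)$ we have $\theta=\|\xi\|/r_t\to\infty$. Hence $t_*$ is bounded for nearby initial points, and (3.8) shows that $\Phi$ is Lipschitz there. ∎

## 4 HOME-DC: Independence of the Order

For $1<p_1\le p_2$, define
$$\nu(p_1,p_2):=\min\Big\{\frac{p_1-1}{p_2-1},\frac1{1+p_2-p_1}\Big\}.$$
The first term attains the minimum when $p_1\le2$, and the second when $p_1\ge2$.

**Theorem 4.1 (Equivalence of all envelopes).** Let Assumption 1.1 hold, and let $1<p_1\le p_2$ and $\gamma_1,\gamma_2>0$. There is a natural equivalence $\Phi$ with
$$\varphi^{p_1}_{\gamma_1}=\varphi^{p_2}_{\gamma_2}\circ\Phi$$
that has the following regularity.

**(a)** If $p_2\ge2$, then $\Phi$ is locally $\nu(p_1,p_2)$-Hölder and $\Phi^{-1}$ is locally Lipschitz.

**(b)** If $p_2<2$, then $\Phi$ is locally $(p_1-1)$-Hölder and $\Phi^{-1}$ is locally $(p_2-1)$-Hölder.

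*Proof.* (a) Suppose first that $p_1\ge2$ or $p_2=2$. We pass from $\varphi_{H_1}$ to $\varphi_{H_1+H_2}$ using

- Proposition 3.3, with the indices exchanged, if $p_1=p_2$;
- Proposition 3.4 if $p_1<2=p_2$;
- Proposition 3.5 if $2\le p_1<p_2$.

We then pass to $\varphi_{H_2}$ by the inverse of the map in Proposition 3.3. If $p_1<2<p_2$, we go through $\varphi^2_1$, and the exponents $p_1-1$ and $1/(p_2-1)$ multiply.

(b) By (a), there are natural equivalences $\Phi_i$ from $\varphi^{p_i}_{\gamma_i}$ to $\varphi^2_1$. Take $\Phi=\Phi_2^{-1}\circ\Phi_1$. ∎

The exponent in (a) cannot be improved, even among equivalences that are not natural and whose inverses have no prescribed regularity.

**Theorem 4.2 (Optimality of the exponent).** Let $1<p_1<p_2$ and $\gamma_1,\gamma_2>0$. There are proper lsc convex functions $g,h$ on $\mathbb R^2$ such that no equivalence from $\varphi^{p_1}_{\gamma_1}$ to $\varphi^{p_2}_{\gamma_2}$ is Hölder continuous near $0$ with an exponent greater than $\nu(p_1,p_2)$.

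*Proof.* We give one pair for each term of the minimum.

**The bound $(p_1-1)/(p_2-1)$.** Fix $m>q_1$, and let $g^*=\|\cdot\|^m$ and $h^*=2\|\cdot\|^m$. Put $\eta_g:=\nabla g_{H_i}(s)$ and $\eta_h:=\nabla h_{H_i}(s)$. Testing each maximizer in the other problem (2.2) gives
$$\|\eta_h\|^m\le\varphi_{H_i}(s)\le\|\eta_g\|^m.$$
The optimality conditions read
$$\|s\|=(\gamma_i\|\eta_g\|)^{q_i-1}+m\|\eta_g\|^{m-1}=(\gamma_i\|\eta_h\|)^{q_i-1}+2m\|\eta_h\|^{m-1}.$$
Thus $\varphi_{H_i}$ vanishes only at $0$, and near $0$ it is comparable to $\|s\|^{m(p_i-1)}$. Every equivalence $\Phi$ therefore fixes $0$, and $\|\Phi(s)\|$ is comparable to $\|s\|^{(p_1-1)/(p_2-1)}$ there.

**The bound $1/(1+p_2-p_1)$.** Put $a_k:=2^{-k!}$ and
$$f(x):=\sum_{k\ge1}a_{k+1}\max\{x-a_k,0\}.$$
This function is convex, with $0<f(x)\le x/2$ for $x>0$. For $k\ge2$, it is affine on $[a_k,a_{k-1}]$ and satisfies $f(x)\le2a_{k+1}x$ on $[0,a_{k-1}]$. Let
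$$A:=\{(x,y):0\le x\le1,\ f(x)\le y\le x\},$$
and let $B$ be the reflection of $A$ in the horizontal axis. Take for $g,h$ the indicator functions of $A,B$. In terms of distance functions,
$$\varphi^p_\gamma=(d_A^p-d_B^p)/(p\gamma).$$

For every order, the zero set is $S=W\cup\big((0,\infty)\times\{0\}\big)$, where $W:=\{x\le-|y|\}$. Indeed, $W$ is the set of points whose projections onto $A$ and $B$ are both $0$, and $d_A=d_B$ on the horizontal axis by symmetry. If $s$ lies above the axis, reflecting its projection onto $B$ gives a strictly closer point of $A$, unless that projection is $0$. So $d_A(s)=d_B(s)$ forces both projections to be $0$. The case below the axis is symmetric.

Every equivalence $\Phi$ preserves $S$, hence also $W=\operatorname{cl}\operatorname{int}S$ and the ray $S\setminus W$. In particular, $\Phi(0)=0$.

Suppose that $\Phi$ is $\omega$-Hölder near $0$; we may assume $0<\omega<1$. For large $k$, put
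$$\epsilon:=a_{k+1},\qquad R:=f(2a_k),\qquad\delta:=\epsilon^{1/\omega},\qquad s_0:=(2a_k,0),\qquad s_1:=(2a_k,-\delta).$$
Then $\delta\le\epsilon^{1+1/(k+1)}\le R\le4\epsilon a_k$. Since $R=o(a_k)$, the projections of $s_1$ onto $A$ and $B$ lie on the straight edges over $[a_k,a_{k-1}]$. Hence $d_A(s_1)$ and $d_B(s_1)$ equal $R+\delta$ and $R-\delta$ times a common factor in $[1/2,1]$. It follows that
$$\varphi^{p_1}_{\gamma_1}(s_1)\ge cR^{p_1-1}\delta.$$

On the other hand, $\Phi(s_0)$ lies on the positive horizontal axis, and $\|\Phi(s_0)\|\le Ca_{k-1}^{k\omega}\le a_{k-1}$. Therefore $d_A(\Phi(s_0))\le2\epsilon$, and $d_A(\Phi(s_1))\le2\epsilon+C\delta^\omega\le C\epsilon$. Combining the two estimates,
$$c\,\epsilon^{(p_1-1)(1+1/(k+1))+1/\omega}\le\varphi^{p_1}_{\gamma_1}(s_1)=\varphi^{p_2}_{\gamma_2}(\Phi(s_1))\le C\epsilon^{p_2}.$$
Letting $k\to\infty$ gives $1/\omega\ge1+p_2-p_1$. ∎

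**Corollary 4.3 (Invariance of Łojasiewicz exponents).** Let $(x,\xi)\in Z$ with $\xi\ne0$, and let $\beta\in(0,1)$. Suppose that, for one pair $(p,\gamma)$,
$$\|\nabla\varphi^p_\gamma(s)\|\ge c\,|\varphi^p_\gamma(s)-\varphi(x)|^\beta\qquad\text{for all $s$ near }x+\gamma^{q-1}J_q(\xi).$$
Then the same holds, with another constant, for every pair $(p,\gamma)$.

*Proof.* For a $C^1$ function $F$, one has $\|\nabla F\|=\operatorname{lip}F$. A bi-Lipschitz change of variables alters this quantity by a bounded factor. Apply Theorem 4.1. ∎

**Remark 4.4 (Interpretation of the experiments).** The three envelopes compared in [5] have the same local minimum values and the same barrier heights between corresponding minimizers. The different outcomes must therefore come from the solver and its starting point, which are not invariant under $\Phi$.

## 5 The DC Objective and Its Toland Dual

We now extend the projection $\mathcal L^p_\gamma(x)\to\{x\}$ of [5] from the critical set to the whole space.

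**Theorem 5.1 (The objective as a quotient of HOME-DC).** Let $g,h:\mathbb R^n\to\mathbb R$ be convex, $p>1$, and $\gamma>0$. There is a continuous proper surjection $T:\mathbb R^n\to\mathbb R^n$ such that
$$\varphi^p_\gamma=\varphi\circ T.$$
The fiber $T^{-1}(x)$ equals $\mathcal L^p_\gamma(x)$ for $x\in\operatorname{Stat}(\varphi)$, and it is a single point otherwise.

*Proof.* By Theorem 4.1, we may assume $p=2$ and $\gamma=1$. Take $N_t=tQ$ for $t\in(0,1]$, and set $\varphi_0:=\varphi$.

We have $\|\nabla g_t(s)\|\le\|a\|$ for every $a\in\partial g(s)$, and likewise for $h$. So $\rho$, $b$, and $\partial_t\varphi_t$ are bounded on bounded sets, uniformly in $t$. In particular, $\varphi_t(s)$ is jointly continuous up to $t=0$.

Let $S_t(s)$ be the trajectory with $S_1(s)=s$. By (3.1), it stays bounded as $t\downarrow0$, and hence it extends to a Lipschitz curve on $[0,1]$. By Lemma 3.2, each $S_t$ is nonexpansive, and it is a homeomorphism for $t>0$. Thus $S_t(s)$ is jointly continuous, and $\varphi_t\circ S_t=\varphi_1$ for all $t\in[0,1]$.

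**Step 1: stationary fibers.** Let $x\in\operatorname{Stat}(\varphi)$. Lemma 3.1 gives $\mathcal L^2_1(x)\subseteq S_0^{-1}(x)$. Conversely, suppose $S_0(s)=x$. Then $y(t):=(S_t(s)-x)/t$ is bounded. Let $\eta_g(t),\eta_h(t)$ be the two gradients along the trajectory. By (2.3),
$$\eta_g\in\partial g\big(x+t(y-\eta_g)\big),\qquad\eta_h\in\partial h\big(x+t(y-\eta_h)\big).$$
For any $\xi\in\partial g(x)\cap\partial h(x)$, monotonicity gives $\langle y-\xi,y-\eta_g\rangle\ge\|y-\eta_g\|^2$, and similarly for $\eta_h$. Since $t\dot y=\frac12(\eta_g+\eta_h)-y$, we get
$$t\,\frac d{dt}\|y-\xi\|^2\le-\|y-\eta_g\|^2-\|y-\eta_h\|^2.\tag{5.1}$$
As $y$ is bounded and $\int_0^1dt/t=\infty$, the right side tends to zero along some sequence $t_k\downarrow0$. Along a subsequence, $y$, $\eta_g$, and $\eta_h$ have a common limit $\bar\xi$, and $\bar\xi\in\partial g(x)\cap\partial h(x)$. Inequality (5.1) with $\xi=\bar\xi$ gives $\|y(1)-\bar\xi\|\le\|y(t_k)-\bar\xi\|\to0$. Hence $s=x+\bar\xi$, and $S_0^{-1}(x)=\mathcal L^2_1(x)$.

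The map $S_0$ may also collapse noncritical points. To prevent this, we stop their trajectories shortly before time $0$ and correct the value along a pseudo-gradient flow, a standard device in critical point theory [2].

**Step 2: a stopping surface.** Let $U$ be the open set $\mathbb R^n\setminus\operatorname{Stat}(\varphi)$. For $x\in U$, the compact convex sets $\partial g(x)$ and $\partial h(x)$ are strictly separated, and the same vector separates them at nearby points. A partition of unity and a rescaling give a smooth field $X$ on $U$ with
$$\langle X(x),a-a'\rangle>0\quad\text{for all }a\in\partial g(x),\ a'\in\partial h(x),\qquad\|X(x)\|\le\min\{1,\operatorname{dist}(x,\operatorname{Stat}(\varphi))\}.$$
Its flow $\chi_u$ is complete in $U$. Along each orbit $\varphi$ has a positive right derivative, so it is strictly increasing. By closedness of the subdifferential graphs, on each compact subset of $U$ the quantity $\langle\nabla\varphi_t,X\rangle$ is bounded below by a positive constant for all small $t>0$.

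Choose a $C^1$ function $\varepsilon:\mathbb R^n\to[0,1]$ that is positive exactly on $U$, and put $F(x):=\varphi_{\varepsilon(x)}(x)$. On $U$ we have $\nabla F=\nabla\varphi_t+(\partial_t\varphi_t)\nabla\varepsilon$, evaluated at $t=\varepsilon(x)$. If $\varepsilon$ and $\nabla\varepsilon$ are locally small enough, then throughout $U$
$$\|\nabla\varepsilon\|\sup_t\|b(t,\cdot)\|\le\tfrac12,\qquad\langle\nabla F,X\rangle>0,\qquad\varphi\circ\chi_{-1}<F<\varphi\circ\chi_1.\tag{5.2}$$
Such a function exists: take $\varepsilon=\sum_ic_i\pi_i$, where $(\pi_i)$ is a smooth, locally finite partition of unity on $U$ with compact supports and the $c_i>0$ are sufficiently small.

**Step 3: stopping the trajectories.** By (5.2), and because $\nabla\varepsilon=0$ outside $U$, the function $t\mapsto t-\varepsilon(S_t(s))$ has derivative at least $1/2$. It therefore has a unique zero $t(s)\in[0,1]$, which depends continuously on $s$. Put $T_1(s):=S_{t(s)}(s)$. Then $F\circ T_1=\varphi_1$.

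For $x\in U$, exactly one trajectory passes through $(\varepsilon(x),x)$, so $T_1^{-1}(x)$ is a single point. For stationary $x$, we have $T_1^{-1}(x)=S_0^{-1}(x)=\mathcal L^2_1(x)$.

The map $T_1$ is proper. Indeed, a trajectory that meets a given ball remains in a slightly larger ball for a fixed time $t_0>0$, or until time $1$. For $t\ge t_0$, it obeys $\|b\|\le C+\|s\|/t_0$.

**Step 4: correcting the value.** For $x\in U$, (5.2) gives a unique $u(x)\in(-1,1)$ with $\varphi(\chi_{u(x)}(x))=F(x)$, and $u$ is continuous. Define $\Theta(x):=\chi_{u(x)}(x)$ on $U$ and $\Theta(x):=x$ elsewhere. Since $\|\Theta(x)-x\|\le(e-1)\operatorname{dist}(x,\operatorname{Stat}(\varphi))$, the map $\Theta$ is continuous.

Both $F$ and $\varphi$ increase strictly along each orbit. In the flow parameter of that orbit, $\Theta$ is therefore a strictly increasing continuous map of $\mathbb R$ within distance $1$ of the identity. So $\Theta$ is a continuous bijection of $\mathbb R^n$, hence a homeomorphism, and $\varphi\circ\Theta=F$. The map $T:=\Theta\circ T_1$ has all the stated properties. ∎

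**Corollary 5.2 (Local extrema without local surjectivity).** In the setting of Theorem 5.1, the following hold.

**(a)** A point $x\in\operatorname{Stat}(\varphi)$ is a local minimizer (resp. maximizer) of $\varphi$ if and only if every point of $\mathcal L^p_\gamma(x)$ is a local minimizer (resp. maximizer) of $\varphi^p_\gamma$.

**(b)** For every $v\in\mathbb R$, $T$ induces a bijection between the connected components of $\{\varphi^p_\gamma\le v\}$ and those of $\{\varphi\le v\}$.

**(c)** If $\partial g(x)\cap\partial h(x)$ never contains two points, then $T$ is a homeomorphism.

*Proof.* The map $T$ is a closed continuous surjection with connected fibers, which gives (b) and (c). In (a), necessity follows from continuity. For sufficiency, a closed surjection maps every neighborhood of $T^{-1}(x)$ onto a neighborhood of $x$. ∎

**Example 5.3 (Collapsing and finiteness are needed).** For $g=|\cdot|$ and $h=2|\cdot|$, the envelope is constant on an interval [5], whereas $\varphi$ is not. So $T$ cannot be injective. If $g$ is the indicator function of $\{0\}$ and $h=0$, then $\varphi$ takes only one finite value, and no map $T$ exists.

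For the last result, let $\varphi^\circ:=h^*-g^*$. The sets $\operatorname{Stat}(\varphi)$ and $\operatorname{Stat}(\varphi^\circ)$ are the two coordinate projections of $Z$.

**Theorem 5.4 (Toland duality as a change of variables).** Let $g,h$ be convex, and suppose that $g,h,g^*,h^*$ are finite on $\mathbb R^n$.

**(a)** There is a homeomorphism $\Lambda:\mathbb R^n\setminus\operatorname{Stat}(\varphi)\to\mathbb R^n\setminus\operatorname{Stat}(\varphi^\circ)$ such that
$$g-h=(h^*-g^*)\circ\Lambda.$$

**(b)** The map $\Lambda$ extends to a homeomorphism of $\mathbb R^n$ that satisfies this identity and has $\Lambda(x)=\xi$ for all $(x,\xi)\in Z$ if and only if both coordinate projections are injective on $Z$. This holds, in particular, if one of $g,h$ is differentiable and one of $g,h$ is strictly convex.

*Proof.* Moreau's identity $\psi_Q+(\psi^*)_Q=Q$ shows that the pairs $(g,h)$ and $(h^*,g^*)$ have the same envelope $\varphi^2_1$. Applying Theorem 5.1 to both pairs gives
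$$\varphi\circ T=\varphi^2_1=\varphi^\circ\circ T^\circ,$$
where $T(x+\xi)=x$ and $T^\circ(x+\xi)=\xi$ for $(x,\xi)\in Z$.

Both maps are closed. Each therefore restricts to a homeomorphism from the noncritical set of $\varphi^2_1$ onto the corresponding nonstationary set. Setting $\Lambda:=T^\circ\circ T^{-1}$ proves (a).

If both projections are injective on $Z$, then $T$ and $T^\circ$ are homeomorphisms by Corollary 5.2(c), and the same formula defines the extension. Conversely, if such an extension exists, then $Z$ lies in the graph of an injective map. ∎

## 6 Conclusion

For a fixed DC decomposition, the order and the parameter of HOME-DC affect only the coordinates in which one landscape is presented. We determined the optimal Hölder regularity of the change of coordinates whenever one of the two orders is at least $2$. Under finiteness assumptions, the objective and its Toland dual arise from the same landscape by collapsing explicit sets of critical points. The optimal regularity when both orders are below $2$ remains open. For $p_1<p_2<2$, Theorems 4.1 and 4.2 place the best exponent of $\Phi$ between $p_1-1$ and $(p_1-1)/(p_2-1)$.
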